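\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[The naive Jacobi algorithm is not generally convergent]{The row-wise naive Jacobi algorithm is not generally convergent in order four and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The naive Jacobi algorithm seeks the eigenvalues of a general matrix by diagonalizing $2\times2$ submatrices with triangular similarity transformations. Its known failures occur on exceptional matrices. We prove that it also fails on open sets. For every $n\geq4$ there is a nonempty open set of complex $n\times n$ matrices with simple eigenvalues on which the row-wise algorithm, in exact arithmetic, never breaks down and never converges. Up to diagonal similarity, the iterates approach a periodic orbit. The starting matrices can have arbitrarily small off-norm, and the eigenvalue error exceeds any prescribed multiple of the smallest spectral gap after every cycle. For $n\geq12$, with the usual choice between complex conjugate roots, the algorithm fails on an open set of real matrices as well. For $n=3$ an area-preservation law excludes attracting orbits of this kind. The proofs use no machine computation.
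\end{abstract}

\maketitle

\section{Introduction}

Jacobi's method reduces a Hermitian eigenvalue problem to a sequence of problems of order two. Its most direct extension to general matrices diagonalizes each $2\times2$ pivot submatrix by a nonunitary similarity. This is the \emph{naive Jacobi algorithm} of Zacharias~\cite{Zach}, advocated by Veseli\'c~\cite{Ves}. In this paper we ask whether it converges for almost every matrix, and we answer in the negative for the row-wise and column-wise pivot strategies.

On Hermitian matrices the algorithm agrees with Jacobi's method up to diagonal scaling, so its row-wise version converges~\cite{FH}. For general matrices, global convergence results are available for the norm-reducing method of Eberlein~\cite{Eb,BP}, but the published theory of the naive method is local. Zacharias proved asymptotic quadratic convergence. Begovi\'c Kova\v{c}, Milolo\v{z}a Pandur and Perkovi\'c~\cite{BMP} recently gave an explicit region of quadratic convergence, treated almost triangular matrices, and designed mixed-precision preconditioners. They also observed convergence for every one of $1000$ random complex matrices of order four. Their example of failure is the cyclic shift, whose nontrivial pivot submatrices are defective, and they propose a preliminary similarity transformation as a remedy. This suggests that the algorithm is \emph{generally convergent}, that is, convergent on a dense set of full measure.

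The same question has been answered negatively for two classical simultaneous root finders, the Weierstrass method~\cite{RSS} and the Ehrlich--Aberth method~\cite{GSS}. In both cases an attracting periodic orbit was found with the help of a computer. We construct such an orbit by asymptotic analysis. Near a matrix with a defective double eigenvalue, one cycle of the algorithm is governed by the cubic polynomial $c\,\omega(1+\omega)^2$. The periodic orbits in this regime are normally very unstable. We use the two affine invariants of a four-point spectrum to cancel two coefficients of the characteristic polynomial of the linearization. A volume estimate then makes the remaining coefficients small. The idea that tangencies and volume contraction together produce attracting orbits comes from the theory of homoclinic bifurcations~\cite{New,PV}, although we use no theorem from that theory.

The paper makes the following contributions, all in exact arithmetic.
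\begin{itemize}
\item For every $n\geq4$, the row-wise and column-wise algorithms fail on a nonempty open set of complex matrices with simple eigenvalues and arbitrarily small off-norm (Theorem~\ref{tm:main}).
\item They fail with positive probability on complex Gaussian matrices of these orders, and a random similarity is not a complete remedy (Corollary~\ref{cor:random}).
\item For $n\geq12$, under the tie-breaking rule of~\cite{BMP}, they fail on a nonempty open set of real matrices (Theorem~\ref{tm:real}).
\item Four is the least order in which a periodic orbit with a wrong diagonal can attract (Proposition~\ref{prop:three}).
\end{itemize}

Section~\ref{sec:agm} recalls the algorithm. Section~\ref{sec:cycle} expands one cycle near a double eigenvalue, and Section~\ref{sec:orbit} constructs the attracting orbit. The main results are derived from it in Section~\ref{sec:main}. We close in Section~\ref{sec:end} with the questions that remain.

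\section{Description of the algorithm}\label{sec:agm}

For a pivot pair $(p,q)$, $p<q$, put $d=a_{qq}-a_{pp}$. Let $s$ be a square root of $d^2+4a_{pq}a_{qp}$ with $|d+s|\geq|d-s|$, and set
$$x=\frac{2a_{pq}}{d+s},\qquad y=-\frac{a_{qp}}{s}.$$
One \emph{step} replaces $A$ by $V^{-1}AV$, where $V=(I+xe_pe_q^T)(I+ye_qe_p^T)$. It annihilates $a_{pq}$ and $a_{qp}$, and makes the difference $a_{qq}-a_{pp}$ equal to $s$. The other changes are, for $i\neq p,q$,
\begin{equation}\label{update}
\begin{aligned}
a_{pp}'&=a_{pp}-xa_{qp},& a_{qq}'&=a_{qq}+xa_{qp},\\
a_{pi}'&=a_{pi}-xa_{qi},& a_{qi}'&=(1+xy)a_{qi}-ya_{pi},\\
a_{iq}'&=a_{iq}+xa_{ip},& a_{ip}'&=(1+xy)a_{ip}+ya_{iq}.
\end{aligned}
\end{equation}
A row-wise \emph{cycle} consists of the $N=n(n-1)/2$ steps $(1,2),\ldots,(1,n),(2,3),\ldots,(n-1,n)$. We write $A^{(k)}$ for the matrix after $k$ steps and $\off^2(A)=\sum_{i\neq j}|a_{ij}|^2$.

A step is \emph{regular} if $|d+s|>|d-s|$. Regularity is an open condition, and a regular step depends holomorphically on $A$. It commutes with scalar shifts, complex conjugation and diagonal similarities. Steps on disjoint pivot pairs commute with each other. Hence a cycle may be reordered in any way that preserves, for each index, the order of the pairs containing it~\cite{Han}. In particular, row-wise and column-wise cycles give the same matrix, and we discuss only the former.

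Let $A_*$ have simple eigenvalues, and let all steps in its first $P$ cycles be regular. We call $A_*$ \emph{attracting, with period $P$}, if there is a holomorphic diagonal matrix $D(A)$, defined near $A_*$, such that
$$\mathcal T(A)=D(A)^{-1}A^{(PN)}D(A)$$
fixes $A_*$, and the derivative of $\mathcal T$ along the similarity class of $A_*$ has spectral radius less than one. Diagonal matrices with distinct entries are the trivial examples.

\section{One cycle near a double eigenvalue}\label{sec:cycle}

Let $n=4$, and let the eigenvalues be $\eta,-\eta,1,z$. Here $\eta$ is small and $z$ lies in a fixed compact subset of $\C\setminus\{0,1\}$. Put
$$c=z^{-2},\qquad f(\omega)=f_c(\omega)=c\,\omega(1+\omega)^2.$$
We observe the iteration just after the step $(1,2)$, on matrices of the form
\begin{equation}\label{form}
\begin{bmatrix}
d_1&0&w(1+x_3)&zw\omega(1+x_4)\\
0&d_2&w(1-x_3)&zw\omega(1-x_4)\\
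1+y_3&-(1-y_3)&d_3&0\\
1+y_4&-(1-y_4)&0&d_4
\end{bmatrix}.
\end{equation}
The triple $(w,\omega,\xi)$, with $w\neq0$, $|\omega|\leq3$ and $\xi=(x_3,y_3,x_4,y_4)$, is the \emph{state}. We call $\omega$ its \emph{shape}. We abbreviate
\begin{gather*}
S=(1+\omega)w,\qquad u_j=x_j+y_j,\qquad u=u_3+u_4,\\
\varrho=\min\{1,|\omega|,|1+\omega|,|1+f(\omega)|\},\qquad \varepsilon=(|w|+|\xi|^2)\varrho^{-k_0},
\end{gather*}
where $k_0$ is a sufficiently large absolute constant.

\subsection{The return map}

\begin{Lemma}\label{lm:map}
Let $\varepsilon$ be sufficiently small and $|\eta|^2\leq|w|^3$. For each \emph{type} $\sigma=\pm1$ there is exactly one matrix~\eqref{form} with eigenvalues $\pm\eta,1,z$, with diagonal close to $(0,0,1,z)$, and with
\begin{equation}\label{type}
\Big|\frac{d_1-d_2}{2S}-1-\sigma\Big|<\frac12.
\end{equation}
The steps $(1,3),(1,4),(2,3),(2,4),(3,4)$ are regular on it. After them, put $\nu=(a_{11}-a_{22})/2$ and define $\Phi$ by $\nu^2+a_{12}a_{21}=\eta^2+\Phi$. If
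\begin{equation}\label{root}
g^2=\eta^2+\Phi,\qquad \theta=g/\nu,\qquad \re\theta>0,
\end{equation}
then the step $(1,2)$ is regular. Followed by a diagonal similarity, it gives a matrix~\eqref{form} with $d_1'-d_2'=2g$ and
\begin{equation}\label{map}
w'=\frac{\Psi}{2g},\qquad \omega'=F,\qquad \xi'=\theta\,\Xi.
\end{equation}
The functions $\nu,\Phi,\Psi,F,\Xi$ are holomorphic in the state, do not involve $g$, and satisfy
\begin{equation}\label{expansion}
\begin{aligned}
\nu&=\sigma S\,(1+O(\varepsilon)),\qquad\qquad \Phi=\Psi(1+F)(1+O(\varepsilon)),\\
\Psi&=\sigma(1+\omega)w^4\big(1-u_3-2(1+\sigma)\omega u+O(\varepsilon)\big),\\
F&=f(\omega)\big(1+u_3-u_4+2(1+\sigma)\omega u+O(\varepsilon)\big),\\
\Xi&=\big(2\sigma\omega(x_3+y_4),\ 1+2\sigma\omega(y_3+x_4),\ 0,\ 1\big)+O(\varepsilon).
\end{aligned}
\end{equation}
The derivatives of the error terms with respect to $\log w$, $\omega$ and $\xi$ are $O(\varepsilon^{1/2})$.
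\end{Lemma}

\begin{proof}
First treat $\Gamma=(d_1-d_2)/(2w)$ as a bounded free parameter. At $w=0$ the matrix is block triangular. By the implicit function theorem, there are unique holomorphic functions $d_1+d_2$, $d_3-1$, $d_4-z$, all $O(w)$, for which the characteristic polynomial has the form $(\lambda^2-H)(\lambda-1)(\lambda-z)$. In each of the five pivot submatrices, $d$ is bounded away from zero and $a_{pq}a_{qp}=O(w)$. Thus the steps are regular and holomorphic, also at $w=0$.

Put $z_3=1$, $z_4=z$, $w_3=w$, $w_4=w\omega$. Write the starting entries as $a_{1j}=z_j\alpha_j$, $a_{2j}=z_j\beta_j$, $a_{j1}=\gamma_j$, $a_{j2}=\delta_j$. Set $D=\alpha_4\gamma_3+\beta_4\delta_3$ and $D'=\alpha_3\gamma_4+\beta_3\delta_4$. By~\eqref{update}, the first four steps create the following entries:
\begin{align*}
(1,3):\quad&a_{12}=-\alpha_3\delta_3,\quad a_{21}=-\beta_3\gamma_3,\quad a_{34}=z\alpha_4\gamma_3,\quad a_{43}=\alpha_3\gamma_4;\\
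(1,4):\quad&a_{12}=-\alpha_3\delta_3-\alpha_4\delta_4,\quad a_{21}=-\beta_3\gamma_3-\beta_4\gamma_4,\\
&a_{13}=-\alpha_3\alpha_4\gamma_4,\quad a_{31}=-\alpha_4\gamma_3\gamma_4;\\
(2,3):\quad&a_{13}=-\alpha_3\beta_3\delta_3-\alpha_4D',\quad a_{31}=-\beta_3\gamma_3\delta_3-\gamma_4D,\quad a_{34}=zD,\quad a_{43}=D';\\
(2,4):\quad&a_{14}=\beta_4a_{12},\quad a_{41}=\delta_4a_{21}/z,\quad a_{23}=-\beta_4D',\quad a_{32}=-\delta_4D.
\end{align*}
The errors are $O(w^3)$ in the upper right $2\times2$ block and $O(w^2)$ elsewhere. The step $(3,4)$ has $x,y=O(w)$, so it changes the two off-diagonal blocks only within these errors.

Put $St=\sum_jw_j(x_j-y_j)$. To first order in $\xi$ and to leading order in $w$, we obtain
\begin{equation}\label{entries}
\begin{aligned}
a_{12}&=S(1+t),&a_{21}&=-S(1-t),\\
a_{13}&=w^2\big(1-y_3-2\omega(x_3+y_4)\big),&a_{23}&=-2w^2\omega(x_3+y_4),\\
a_{31}&=w\big(1-x_3-2\omega(y_3+x_4)\big),&a_{32}&=2w\omega(y_3+x_4),\\
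a_{14}&=w\omega(1-x_4)a_{12},&a_{41}&=-(1-y_4)a_{21}/z,
\end{aligned}
\end{equation}
together with $a_{24}=a_{42}=0$ and $\nu=w\Gamma-S$.

Let $G$ be the leading $2\times2$ block and $G_0$ its traceless part. Put $b_j=(a_{1j},a_{2j})^T$ and $c_j=(a_{j1},a_{j2})$. Since $b_jc_j=O(w^3)$, Schur complementation gives $a_{jj}=z_j+O(w^3)$, and hence $\tr G=O(w^3)$. The determinant of the whole matrix is
$$-Hz=a_{33}a_{44}\det\Big(G-\sum_jb_jc_j/a_{jj}\Big).$$
It follows that $H=O(w^2)$ and
\begin{equation}\label{schur}
\nu^2+a_{12}a_{21}=H+\sum_jc_jG_0b_j/z_j+O(w^5).
\end{equation}
In particular, $H/w^2=\Gamma\big(\Gamma-2(1+\omega)\big)+O(|w|+|\xi|^2)$. By Rouch\'e's theorem, the equation $H=\eta^2$ has one simple solution $\Gamma$ satisfying~\eqref{type}. It gives the stated formula for $\nu$.

The eigenvalues of $G_0$ are $\pm g$, and~\eqref{root} says that the step $(1,2)$ is regular and places $g$ first. Put $l=(a_{21},-\nu)$ and $r=(\nu,a_{21})^T$. The left and right eigenvectors of $G_0$ are $l\pm ge_2^T$ and $r\pm ge_1$, and their products are $\pm2ga_{21}$. Transform with these vectors and rescale the indices $3$ and $4$. This gives~\eqref{form}, with the exact formulas
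$$w_j'=\frac{\Psi_j}{2g},\qquad \Psi_j=\frac{(lb_j)(c_jr)}{z_ja_{21}},\qquad x_j'=\frac{ga_{2j}}{lb_j},\qquad y_j'=\frac{ga_{j1}}{c_jr}.$$
Thus $\Psi=\Psi_3$ and $F=\Psi_4/\Psi_3$. Substitution of~\eqref{entries} gives the expansions of $\Psi$, $F$ and $\Xi$. The expansion of $\Phi$ follows from~\eqref{schur}, because $a_{21}G_0=rl+g^2e_1e_2^T$ and $g^2=O(w^3)$.

The divisions above cost only a fixed power of $1/\varrho$. Cauchy's estimate, with radii proportional to $|w|$, $\varrho$ and $|w|^{1/2}+|\xi|$, bounds the derivatives after an enlargement of $k_0$.
\end{proof}

\subsection{The derivative}

Put
$$\kappa=\frac{\Phi}{2g^2},\qquad e=\min\{|\kappa-\tfrac12|,\,|\kappa|^{-1}\}.$$
We use only passages~\eqref{map} with small $e$. Such a passage is \emph{mild} if $\kappa$ is close to $1/2$, which means $|\eta|^2\ll|\Phi|$. It is \emph{strong} if $\kappa$ is large, which means $\Phi\approx-\eta^2$. From~\eqref{map} and~\eqref{expansion},
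\begin{equation}\label{Sprime}
S'=\kappa g\,(1+O(\varepsilon)).
\end{equation}
Comparison with~\eqref{type} shows that a mild passage leads to type $+1$ and a strong passage to type $-1$.

At each state we use the coordinates $dw/w$, $d\omega$, $d(w\xi)/w$ for tangent vectors, with dual basis $e_1,\ldots,e_6$. We write $\wedge^jM$ for the $j$th exterior power of $M$.

\begin{Lemma}\label{lm:der}
The derivative of a mild or strong passage is $\diag(1-\kappa,1,\theta I_4)\,M$, where
\begin{equation}\label{telescope}
|(1-\kappa)\theta|=|S'/S|\,(1+O(\varepsilon+e)),\qquad M=M_0+O(\varepsilon^{1/2}+e/\varrho).
\end{equation}
The matrix $M_0$ depends only on $c$, $\omega$, $\sigma$ and the kind of passage. It has at most simple poles at the zeros of $1+\omega$ and $1+f(\omega)$. The second row of $M$ is $dF$. For a strong passage, the first row is $d\log\Phi+O(e/\varrho)$.

For both kinds, the compression of $\wedge^3M_0$ to the span of $e_1\wedge e_2\wedge e_a$, $3\leq a\leq6$, is $-c(1+\omega)K(\omega,\sigma)$, where
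\begin{multline}\label{K}
K(\omega,\sigma)\xi=\big(u_3+2(1+\sigma)\omega u+3\omega u_4\big)(0,1,0,1)\\
-8\sigma\omega(1+3\omega)(x_3+y_4,\,y_3+x_4,\,0,\,0).
\end{multline}
\end{Lemma}

\begin{proof}
We have $d\log g=\kappa\,d\log\Phi$, and $w'\xi'=\Psi\Xi/(2\nu)$ does not involve $g$. Hence the rows of $M$ are
\begin{equation}\label{rows}
\frac{d\log\Psi-\kappa\,d\log\Phi}{1-\kappa},\qquad dF,\qquad d\Xi+\Xi\,d\log(\Psi/\nu).
\end{equation}
To obtain $M_0$, drop the errors in~\eqref{expansion}, evaluate at $\xi=0$, and put $\kappa=1/2$ or $\kappa=\infty$. The first relation in~\eqref{telescope} follows from~\eqref{Sprime}.

In $M_0$, the first row equals $d\log\Psi$ modulo $dF$. With $\phi=du_3+2(1+\sigma)\omega\,du$,
$$d\log\Psi=4\,d\log S-\frac{3\,d\omega}{1+\omega}-\phi,\qquad dF=f'\,d\omega+f\,(\phi-du_4).$$
Modulo $d\log\Psi$, the last four rows are $d\Xi-(0,1,0,1)\,d\log S$. Consider the wedge product of these rows with $d\log\Psi\wedge dF$. Its part containing $d\log w\wedge d\omega$ has the coefficient
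$$\Big(\frac{3f}{1+\omega}(\phi-du_4)-f'\phi\Big)(0,1,0,1)+4f'\,d\Xi.$$
Since $f'=c(1+\omega)(1+3\omega)$, this is $-c(1+\omega)K(\omega,\sigma)\,d\xi$.
\end{proof}

\section{An attracting orbit of order four}\label{sec:orbit}

\subsection{The cubic polynomial}

The finite critical points of $f$ are $-1/3$ and $-1$, and $f(-1)=f(0)=0$. Superscripts on $f$ denote iterates.

\begin{Lemma}\label{lm:cubic}
There are arbitrarily large $\ell$, and corresponding parameters $c_0$ with $1<|c_0|<2$ and $\re c_0<0$, such that $f=f_{c_0}$ has the following properties.
\begin{enumerate}
\item[(a)] $f^\ell(-1/3)=-1$.
\item[(b)] There is a repelling orbit $\{\omega_-,\omega_+\}$ of period two with a nonreal multiplier $\mu$.
\item[(c)] The matrix $c_0^2(1+\omega_+)(1+\omega_-)K(\omega_+,1)K(\omega_-,-1)$ has spectral radius less than one.
\end{enumerate}
\end{Lemma}

\begin{proof}
For small $\omega_+\neq0$, define the small number $\omega_-$ and the parameter $c$ by
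$$\omega_-(1+\omega_-)=-\omega_+(1+\omega_+),\qquad c(1+\omega_+)(1+\omega_-)=-1.$$
Then $f_c(\omega_\pm)=\omega_\mp$. In terms of $s=\omega_++\omega_-=-2\omega_+^2+O(\omega_+^3)$,
$$c=-\frac{2}{(1+s)(2+s)},\qquad \mu=\frac{2+15s+9s^2}{(1+s)(2+s)}.$$
Therefore $\log\mu=6s-23s^2+O(s^3)$, and
$$\log(-c)=-\tfrac14\log\mu-\tfrac{41}{288}\log^2\mu+O(\log^3\mu).$$
Let $c_*$ correspond to $\mu=e^{\iu\vartheta}$, with small $\vartheta>0$. Then $|c_*|>1$, and we can take $\omega_+\sim(\vartheta/12)^{1/2}e^{-\iu\pi/4}$.

The matrix $K(0,\sigma)$ is the projection $\xi\mapsto u_3\,(0,1,0,1)$. By~\eqref{K}, the component $u_3$ of $K(\omega,\sigma)(0,1,0,1)$ is $1+(7-12\sigma)\omega+O(\omega^2)$. The scalar factor in (c) is $-c=1+O(\omega_+^2)$. Hence the matrix in (c) has three small eigenvalues and the eigenvalue
$$1-5\omega_++19\omega_-+O(\omega_+^2)=1-24\omega_++O(\omega_+^2).$$
So (c) holds at $c_*$ and nearby.

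At $c_*$ the orbit of period two is indifferent, and its multiplier is not constant in $c$. By~\cite[Theorem~4.2]{McM}, the critical orbits then cannot all be normal families near $c_*$. The orbits of $-1$ and $\infty$ do not depend on $c$, so the family $c\mapsto f_c^k(-1/3)$ is not normal. If it omitted the value $-1$ near $c_*$, it would also omit $0$, contrary to Montel's theorem. Thus parameters satisfying (a) accumulate at $c_*$.

Choose $\vartheta$ so that $c_*$ itself is not one of these countably many parameters. Then $\ell\to\infty$ as $c_0\to c_*$. A parameter satisfying (a) is postcritically finite, so its periodic orbits are repelling or superattracting~\cite[Corollary~14.5]{Mil}. Since $\mu$ is close to $e^{\iu\vartheta}$, (b) follows.
\end{proof}

Fix such $c_0$ and $\ell$, with $2^{\ell-1}\geq2k_0+20$, and put
\begin{gather*}
L=\ell+1,\qquad E=2^{L+2},\qquad h=f^2,\\
b_2=c_0\,(f^{\ell-1})'\big(f(-1/3)\big),\qquad b_1=\tfrac{32}{81}b_2.
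\end{gather*}
The orbit of $f(-1/3)$ meets no critical point before it reaches $-1$, so $b_1,b_2\neq0$.

\subsection{A reference orbit}

Our orbit will consist of \emph{blocks} numbered $0,\ldots,B$ cyclically. Block $0$ has $L+1$ states, numbered $0,\ldots,L$. Every other block has two states. The last passage of each block is strong and leads to the next block, and all other passages are mild. Thus the first state of a block has type $-1$ and the others have type $+1$. A superscript $(i)$ on a coordinate refers to the first state of block $i$. Reference values carry a bar.

We first choose the shapes. Fix $\bar\omega^{(0)}$ with $f(\bar\omega^{(0)})=-1/3$. The points $0$ and $\omega_-$ are repelling fixed points of $h$. Take small neighborhoods $V_0$ and $V_-$ of them on which the corresponding inverse branches of $h$ contract. Iterated preimages of any point of the Julia set are dense in that set~\cite[Corollary~4.13]{Mil}. Hence there are $q\in V_-$ and $p\in V_0$ with
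$$h^{m_2}(q)=\bar\omega^{(0)},\quad m_2\geq3,\qquad h^{m_1}(p)=\omega_-.$$
We fix $q$ now and specify $p$ in Lemma~\ref{lm:signs}.

Let $k_1$ be a fixed integer, chosen later, and let $m\to\infty$. Follow $\bar\omega^{(0)}$ backward under $h$ in four stages:
\begin{itemize}
\item $m_2$ times, to $q$;
\item $k_1m$ times, inside $V_-$;
\item $m_1$ times, along the branch that takes $\omega_-$ to $p$;
\item $m$ times, inside $V_0$.
\end{itemize}
This defines $\bar\omega^{(B)},\ldots,\bar\omega^{(1)}$, with $B=O(m)$. The second shape in block $i\geq1$ is $f(\bar\omega^{(i)})$.

All these shapes lie in the Julia set, hence in the disc $|\omega|\leq2$. They stay at a positive distance from $-1$ and $-1/3$, uniformly in $m$. Indeed, the orbits of these two points end at $0$ without reaching $\bar\omega^{(0)}$ or $\omega_\pm$.

Let $\varphi$ be the linearizing coordinate of $h$ at $0$, with $\varphi'(0)=1$. Then $\bar\omega^{(1)}=c_0^{-2m}\varphi(p)(1+o(1))$. Define $\tau$ by
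\begin{equation}\label{tau}
-c_0(b_1\tau/E)^2=\bar\omega^{(1)},\qquad \re\tau\geq0.
\end{equation}
Thus $|\tau|\asymp|c_0|^{-m}$. In block $0$ take the shapes $f^k(\bar\omega^{(0)})$ for $k<L$, and $-1+b_1\tau/E$ for $k=L$.

The remaining reference values are defined by the leading terms of Lemma~\ref{lm:map}, with $\xi=0$:
\begin{equation}\label{model}
\begin{gathered}
\bar\nu=\sigma(1+\bar\omega)\bar w,\quad \bar\Psi=\bar\nu\bar w^3,\quad \bar\Phi=\bar\Psi(1+\bar\omega'),\quad \bar w'=\frac{\bar\Psi}{2\bar g},\quad\bar\theta=\frac{\bar g}{\bar\nu},\\
\bar\Phi=\bar g^2\ \text{ at mild passages},\qquad \bar\Phi=-\bar\eta^2\ \text{ at strong passages}.
\end{gathered}
\end{equation}
A mild passage therefore gives $\bar w'^2=\sigma(1+\bar\omega)\bar w^4/(4(1+\bar\omega'))$.

We start from $(\bar w^{(0)})^2=-\tfrac32(1+\bar\omega^{(0)})\tau^2$, so that the first passage has $\bar\theta^2=\tau^2$. In block $0$ we then have
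$$|\bar w_k|\asymp|\tau|^{2^k}\quad(k<L),\qquad |\bar w_L|\asymp|\tau|^{2^L-1/2}.$$
Its strong passage fixes $\bar\eta^2=C\tau^{E-1}(1+o(1))$, with $C\neq0$. In every other block, the starting values satisfy
\begin{equation}\label{eighth}
\frac{(1+\bar\omega)^2(1+h(\bar\omega))}{16(1+f(\bar\omega))}\,\bar w^8=-\bar\eta^2.
\end{equation}
The roots in these equations must be chosen consistently with the rule $\re\theta>0$.

\begin{Lemma}\label{lm:signs}
One can choose $p$, and let $m$ run through an infinite set, so that~\eqref{model} has a solution in which $\re\bar\theta/|\bar\theta|$ is bounded below by a positive constant at all passages. The first passage has $\bar\theta=\tau$.
\end{Lemma}

\begin{proof}
Consider the passages that enter the blocks $B-1$, $B$ and $0$, and the mild passages inside these blocks. For each of them, \eqref{model} gives $\bar\theta^{16}=C\tau^{2k}(1+o(1))$. Here $k$ is a positive integer, and $C\neq0$ depends neither on $p$ nor on the choice of roots.

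Restrict $m$ to a sequence along which $(c_0/|c_0|)^{2m}\to1$. Then $\arg\tau^2$ tends to $\arg\varphi(p)$ plus a constant. If $\arg\varphi(p)$ avoids a certain finite set, all these $\bar\theta$ stay away from the imaginary direction, for every choice of roots.

Such a $p$ exists. Take any admissible $p$, and iterated preimages $q_j\neq\omega_-$ of $\omega_-$ that converge to $\omega_-$ along the contracting branch. Pull them back to points $p_j\to p$, which are again admissible. Then $\varphi(p_j)-\varphi(p)\sim C\mu^{-j}$ with $C\neq0$. Since $\mu$ is not real, $\arg\varphi(p_j)$ takes infinitely many values.

Now choose a sign for $\bar w^{(0)}$ and proceed forward. At a mild passage, the sign of $\bar g$ is chosen to make $\re\bar\theta$ positive. At the start of a block $i\geq1$, equation~\eqref{eighth} leaves four values of $\bar w^2$, related by multiplication by $\iu$. For the entering passage, $\bar\theta^2$ is proportional to $\bar w^{-2}$. For the mild passage, it is proportional to $\bar w^2$. For each of these two passages, at most one of the four values puts $\bar\theta^2$ at an angle less than $\pi/4$ from the negative axis. We take a value that is good for both, and choose the sign of $\bar w$ so that the entering passage has $\re\bar\theta>0$.

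It remains to obtain the correct sign at the passage back into block $0$. In block $B-1$ all four values of $\bar w^2$ are allowed. Two values with ratio $\iu$ give final values of $\bar\nu$ with ratio $\pm\iu$. The corresponding half-planes of allowed starting values $\bar w^{(B)}$ differ by a right angle. The eight roots of~\eqref{eighth} are $\pi/4$ apart. Hence some root is allowed in the first case while its negative is allowed in the second. These two roots give opposite final values of $\bar\nu$ in block $B$, and so opposite values of the closing $\bar\theta$. One of them has positive real part.
\end{proof}

\subsection{Closing the orbit}

We now vary the reference data. The unknowns are
\begin{equation}\label{unknowns}
t_1,\ t_2,\ t_3,\ r,\qquad \rho_i,\ \delta_i/\tau^3\quad(1\leq i\leq B),\qquad \xi^{(i)}/\bar\eta\quad(0\leq i\leq B).
\end{equation}
Every scalar component ranges over a closed disc about zero, of a small radius independent of $m$. Put $s=e^{t_1}$ and $v=(b_1/E)e^{t_2}$. Define the spectrum and the starting states by
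\begin{equation}\label{param}
\begin{aligned}
\eta^2&=\bar\eta^2e^{t_3},&1+f_c^\ell(-1/3)&=\tau(v-b_1s-b_2r^2),\\
w^{(0)}&=\bar w^{(0)}s,&f_c(\omega^{(0)})&=-1/3+\tau^{1/2}r,\\
w^{(i)}&=\bar w^{(i)}e^{\rho_i},&h_c(\omega^{(i)})&=\omega^{(i+1)}-\delta_i\qquad(1\leq i\leq B).
\end{aligned}
\end{equation}
The factor $v-b_1s-b_2r^2$ stays close to $b_1/E-b_1\neq0$. The nonconstant polynomial $1+f_c^\ell(-1/3)$ vanishes at $c_0$. Hence there is a holomorphic branch $c$ with $c-c_0=O(|\tau|^{1/d})$, where $d$ is the order of that zero. We put $z=c^{-1/2}$, on a fixed branch.

The shapes are defined backward, along the inverse branches used for the reference orbit. All but a bounded number of these branches contract uniformly, so $\omega^{(i)}=\bar\omega^{(i)}+o(1)$. Inside $V_0$ we even have $\omega^{(i)}=\bar\omega^{(i)}(1+o(1))$. To see this, note that the $\delta_i$ contribute $O(\tau^3)$, whereas $|\bar\omega^{(i)}|\geq C|\tau|^2$. Moreover, the linearizing coordinate depends holomorphically on $c$, and $m(c-c_0)\to0$. Here and below, all estimates are uniform in $i$ and in the unknowns.

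Inside a block, apply~\eqref{map} with the square root $g$ close to $\bar g$. Let $\Phi^{(i)},\Psi^{(i)},F^{(i)},\Xi^{(i)},\nu^{(i)}$ be the values at the last state of block $i$. For its strong passage put $g_i=\Psi^{(i)}/(2w^{(i+1)})$, and define $\kappa_i$ and $\theta_i$ from $g_i$. The blocks form a periodic orbit precisely when
\begin{equation}\label{close}
\Phi^{(i)}+\eta^2=g_i^2,\qquad F^{(i)}=\omega^{(i+1)},\qquad \theta_i\Xi^{(i)}=\xi^{(i+1)}\qquad(0\leq i\leq B).
\end{equation}

The sizes listed after~\eqref{model} show that $g_i=o(\eta)$, $\theta_i=o(\eta)$ and $|\eta|^2=o(|w|^3)$. Before state $L-1$ of block $0$, $\varrho$ is bounded below. From that state on, and in all other blocks, $\varrho\geq C|\tau|^2$, while $w$, $\xi$, $\theta$ and $e$ are $O(|\tau|^{2^{L-2}})$. By our choice of $\ell$, at all those later states
\begin{equation}\label{small}
\varepsilon^{1/2}+e/\varrho+|\theta|=O(|\tau|^{10}).
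\end{equation}
In particular, Lemmas~\ref{lm:map} and~\ref{lm:der} apply throughout.

With derivatives taken at the first state of block $i$, keeping $c$, $\eta$ and $w\xi$ fixed, put
$$J_1^{(i)}=\frac{\partial\log\Phi^{(i)}}{\partial\log w},\qquad J_2^{(i)}=\det\frac{\partial(\log\Phi^{(i)},F^{(i)})}{\partial(\log w,\omega)}.$$

\begin{Lemma}\label{lm:blocks}
For $i\geq1$,
\begin{align*}
\Phi^{(i)}&=-\bar\eta^2e^{8\rho_i}(1+o(1)),&F^{(i)}&=h_c(\omega^{(i)})+O(\tau^{10}),\\
J_1^{(i)}&=8+o(1),&J_2^{(i)}&=8h'(\bar\omega^{(i)})+o(1).
\end{align*}
For block $0$, with a constant $C\neq0$,
\begin{align*}
\Phi^{(0)}&=-\bar\eta^2e^{Et_1-t_2}(1+o(1)),&F^{(0)}&=\omega^{(1)}e^{2t_2}(1+o(1)),\\
J_1^{(0)}&=E(1-e^{t_1-t_2})+o(1),&J_2^{(0)}&=C\tau^{3/2}(vr+o(1)).
\end{align*}
\end{Lemma}

\begin{proof}
The first four formulas follow from~\eqref{expansion}, \eqref{eighth} and~\eqref{small}.

In block $0$, the first passage has $\theta=\tau s+o(\tau)$. State $1$ therefore has
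$$\omega_1=-1/3+\tau^{1/2}r+O(\tau),\qquad u_3,u_4=\tau s+o(\tau),\qquad\varepsilon=O(\tau^2).$$
Its type is $+1$, so $\omega_2=f(\omega_1)(1+8\omega_1\tau s+o(\tau))$. At $-1/3$ we have $f=-4c/27$, $f'=0$ and $f''=2c$. Thus
$$\omega_2=f_c(-1/3)+c_0\tau\big(r^2+\tfrac{32}{81}s\big)+o(\tau).$$
At all subsequent states $|\xi|+\varepsilon=O(\tau^2)$. By~\eqref{param},
\begin{equation}\label{landing}
1+\omega_L=1+f_c^\ell(-1/3)+\tau(b_1s+b_2r^2)+o(\tau)=\tau v+o(\tau).
\end{equation}

Up to factors $1+o(1)$, the mild passages make $w_L^2$ proportional to $w_0^{E/2}/(1+\omega_L)$. Also, $\Phi^{(0)}=(1+\omega_L)w_L^4(1+o(1))$. Hence $\Phi^{(0)}$ is asymptotically proportional to $s^E/v$, while $F^{(0)}=-c_0\tau^2v^2(1+o(1))$. With~\eqref{tau}, this gives the stated values.

When $c$ is fixed, $v$ equals a constant plus $b_1s+b_2r^2$. The expansions are holomorphic in $(s,r)$ and uniform on slightly larger discs, so they may be differentiated. This gives $J_1^{(0)}=E-b_1s/v+o(1)$ and
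$$\det\frac{\partial(\log\Phi^{(0)},F^{(0)})}{\partial(\log s,r)}=-4Ec_0b_2\tau^2vr+o(\tau^2).$$
Finally, $dr/d\omega^{(0)}=\tau^{-1/2}f_c'(\omega^{(0)})$, and $f'(\bar\omega^{(0)})\neq0$.
\end{proof}

\begin{Theorem}\label{tm:orbit}
Let $\alpha>0$ and $R>1$. There is an attracting matrix $A_*\in\C^{4\times4}$, with eigenvalues $\pm\eta,1,z$ and $|z|<1$, such that $\off(A_*)<\alpha$. At the end of every cycle started from $A_*$, both $|a_{12}a_{21}|^{1/2}$ and the distance from $a_{11}$ to the spectrum exceed $2R|\eta|$.
\end{Theorem}

\begin{proof}
Let $\mathcal M$ be the product, around all blocks, of the derivative matrices of Lemma~\ref{lm:der}. By~\eqref{rows}, it is a continuous function of the unknowns, whether or not~\eqref{close} holds. Put $T_j=\tr\wedge^j\mathcal M$. The characteristic polynomial of $\mathcal M$ is
$$\lambda^6-T_1\lambda^5+T_2\lambda^4-\cdots+T_6.$$
We will make $T_1$ and $T_2$ vanish and show that the other coefficients tend to zero.

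\emph{The coefficients $T_3,\ldots,T_6$.} For $j\geq3$, divide the $j$th exterior power of the derivative of each passage by $(1-\kappa)\theta$. By~\eqref{telescope}, the product of the moduli of these divisors telescopes to $1+o(1)$.

For $j=3$, the normalized diagonal factor tends to the coordinate projection onto the span of the vectors $e_1\wedge e_2\wedge e_a$. For $j\geq4$ it tends to zero. Consider a block that starts near $\omega_-$. Its normalized matrix is close to a fixed matrix of spectral radius less than one, by Lemmas~\ref{lm:der} and~\ref{lm:cubic}(c). Choose a norm in which this fixed matrix is a strict contraction. If $V_-$ was taken small enough, each of the $k_1m$ blocks in $V_-$ has normalized norm at most some $C_0<1$.

The other blocks with $i\geq1$ have normalized norm at most a constant $C_1$, independent of $k_1$. In block $0$ only the last two matrices $M$ are unbounded, and each is $O(|\tau|^{-1})$. Consequently,
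$$T_j=O\big(|\tau|^{-12}C_1^mC_0^{k_1m}\big),\qquad 3\leq j\leq6.$$
Fix $k_1$ so that $|c_0|^{12}C_1C_0^{k_1}<1$. Then these four coefficients tend to zero.

\emph{The coefficients $T_1$ and $T_2$.} Write the derivative of block $i$ as $\diag(1-\kappa_i,1,\theta_iI_4)M^{(i)}$. Then $M^{(i)}=O(1)$ for $i\geq1$, and $M^{(0)}=O(|\tau|^{-2})$.

Let $j\in\{1,2\}$, and let $\Pi_j$ be the coordinate projection onto $e_1$ or $e_1\wedge e_2$, respectively. By~\eqref{small}, the $j$th exterior power of the block derivative is
$$(1-\kappa_i)\big(\Pi_j+O(\tau^{10})\big)\wedge^jM^{(i)}.$$
The leading diagonal entry of $\wedge^jM^{(i)}$ is $J_j^{(i)}$, up to an error $O(\tau^{10})$ for $i\geq1$ and $O(\tau^6)$ for $i=0$.

For $i\geq1$, the numbers $J_j^{(i)}$ are bounded away from zero. After division by its leading diagonal entry, $\Pi_j\wedge^jM^{(i)}$ becomes a bounded projection $Q_i$ with the same one-dimensional range as $\Pi_j$. Since $Q_iQ_k=Q_k$, all partial products of the $Q_i$ are uniformly bounded. The product of the $B$ matrices $Q_i+O(\tau^{10})$ is therefore $Q_1+O(m|\tau|^{10})$. Hence
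\begin{equation}\label{traces}
T_j=W_j\big(J_j^{(0)}+O(m|\tau|^6)\big),\qquad j=1,2,
\end{equation}
where $W_j$ is continuous and nonzero.

\emph{Solution of the equations.} Add the equations $T_1=T_2=0$ to~\eqref{close}. By Lemma~\ref{lm:blocks} and~\eqref{traces}, after taking logarithms where needed, the system reads
\begin{gather*}
2t_2=o(1),\qquad t_1-t_2=o(1),\qquad r=o(1),\qquad t_3-Et_1+t_2=o(1),\\
8\rho_i-t_3=o(1),\qquad \delta_i/\tau^3=o(1),\qquad \xi^{(i)}/\bar\eta=o(1).
\end{gather*}
The right-hand sides are continuous functions of the unknowns and are uniformly small. Solving the triangular system on the left expresses each unknown in~\eqref{unknowns} as a continuous function that is uniformly $o(1)$. For large $m$, Brouwer's fixed point theorem gives a solution.

At this solution every $\theta$ equals $\bar\theta(1+o(1))$. By Lemma~\ref{lm:signs}, the rule~\eqref{root} holds at all passages. We have therefore found a periodic orbit of the algorithm, up to diagonal similarity, with all steps regular. The characteristic polynomial of its derivative tends to $\lambda^6$, so the spectral radius is less than one for large $m$.

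Let $A_*$ be the matrix at the end of the cycle that passes through state $0$. The map $\mathcal T$ is the composition of the steps and the diagonal scalings of Lemma~\ref{lm:map} over one period. On the similarity class of $A_*$, it factors through the six-dimensional space of states. Its derivative thus has the same nonzero eigenvalues as $\mathcal M$, and $A_*$ is attracting.

By~\eqref{entries}, a diagonal similarity makes $\off(A_*)=O(\tau)$. At the end of every cycle,
$$a_{11}=\nu+O(w^3),\qquad a_{12}a_{21}=-\nu^2(1+o(1)),\qquad \eta/\nu=o(1).$$
The remaining claims follow for large $m$.
\end{proof}

\section{Failure on open sets}\label{sec:main}

\subsection{Complex matrices}

The next lemma passes from the orbit to an open set and raises the order.

\begin{Lemma}\label{lm:sum}
Let $X_*$ be a block matrix whose diagonal blocks are $A_*$, its complex conjugate, or scalars, the first being $A_*$. The other blocks are arbitrary. Let $J=\diag(\zeta_1I,\ldots,\zeta_kI)$ be partitioned conformally, with distinct $\zeta_i\in\C$.

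There is a neighborhood $\mathcal W$ of $X_*$ such that the following holds for all sufficiently large $K$ and all $X\in\mathcal W$. The matrix $X+KJ$ has simple eigenvalues, and all steps of the algorithm are regular on it. Up to diagonal similarities, the matrices at the ends of the cycles approach a periodic sequence. For each of these matrices, $|a_{12}a_{21}|^{1/2}$ and the distance from $a_{11}$ to the spectrum exceed $R$ times the smallest eigenvalue gap.
\end{Lemma}

\begin{proof}
Reorder a cycle as follows. Take the pairs inside the first block, then those between the first and the later blocks, then those inside the second block, and so on.

Regard the steps as acting on $X$, with the parameter $\epsilon=1/K$. A step inside a block does not depend on $\epsilon$. A step between two blocks extends holomorphically to $\epsilon=0$. There it has $x=y=0$ and merely sets the two pivot entries to zero. Thus, at $\epsilon=0$, one cycle deletes the off-diagonal blocks and acts on each diagonal block separately.

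Let $\mathcal T_\epsilon$ consist of $P$ cycles followed by the diagonal scalings of the blocks, where $P$ is the period of $A_*$. Then $\mathcal T_0$ maps $X_*$ to its block diagonal part $X_0$, which it fixes.

The numbers $\lambda-K\zeta_i$, for the eigenvalues $\lambda$ of $X+KJ$ near $K\zeta_i$, are conserved. They are holomorphic in $(\epsilon,X)$ and reduce at $\epsilon=0$ to the simple eigenvalues of the $i$th diagonal block. This is seen by multiplying the other block rows of the characteristic determinant by $\epsilon$. So these $n$ numbers and $\epsilon$ form part of a local coordinate system at $(0,X_0)$.

In the remaining coordinates, the derivative of $\mathcal T_0$ has spectral radius less than one. In a suitable norm, $\mathcal T_\epsilon$ is therefore a contraction of a small ball into itself, uniformly for all nearby values of the conserved coordinates. The iterates of every $X$ near $X_*$ enter this ball and converge to the fixed point in it. If the neighborhoods are small enough, regularity and the strict inequalities of Theorem~\ref{tm:orbit} persist along the whole period.
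\end{proof}

\begin{Theorem}\label{tm:main}
Let $n\geq4$, $\alpha>0$ and $R>1$. There is a nonempty open set $\mathcal U\subset\C^{n\times n}$ such that every $A\in\mathcal U$ has simple eigenvalues, $\off(A)<\alpha$, and $|a_{ii}|>1$ for all $i$. Under the row-wise or column-wise strategy, in exact arithmetic, the naive Jacobi algorithm applied to $A\in\mathcal U$ has the following properties.
\begin{enumerate}
\item[(a)] Every step is regular. In particular, no pivot submatrix is defective.
\item[(b)] Up to diagonal similarities, $A^{(kN)}$ approaches a periodic sequence.
\item[(c)] If $\delta$ is the smallest distance between two eigenvalues $\lambda_i$ of $A$, then for all $k\geq0$,
$$\off\big(A^{(kN)}\big)>R\delta,\qquad \min_i\big|a_{11}^{(kN)}-\lambda_i\big|>R\delta.$$
\end{enumerate}
Thus the off-norm does not tend to zero, and the diagonal does not converge to the eigenvalues.
\end{Theorem}

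\begin{proof}
Apply Lemma~\ref{lm:sum} to $X_*=A_*\oplus0$ and $J=\diag(0,0,0,0,5,\ldots,n)$. Fix a large $K$, shrink $\mathcal W$ if necessary, and put $\mathcal U=\mathcal W+KJ+3I$. The product $a_{12}a_{21}$ is invariant under diagonal similarity, and $\off^2(A)\geq2|a_{12}a_{21}|$.
\end{proof}

For small $\alpha$, these matrices are $\alpha$-scaled diagonally dominant in the sense used in~\cite{BMP}. Therefore no bound on the off-norm or the scaled off-norm alone guarantees convergence, even for almost every matrix. The gap hypotheses in the local theorems of~\cite{Zach,BMP} cannot be replaced by genericity.

\begin{Corollary}\label{cor:random}
Let $n\geq4$, and let $W$ be a random complex $n\times n$ matrix with an everywhere positive density. The row-wise algorithm fails on $W$ with positive probability. For every $A\in\mathcal U$, it also fails on $W^{-1}AW$ with positive probability.
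\end{Corollary}

\begin{proof}
The sets $\mathcal U$ and $\{W:W^{-1}AW\in\mathcal U\}$ are open and nonempty.
\end{proof}

\subsection{Real matrices}

A real pivot submatrix with nonreal eigenvalues gives $|d+s|=|d-s|$, so a tie-breaking rule is needed. We place the eigenvalue with positive imaginary part first. This is what Algorithm~1 of~\cite{BMP} does when the principal square root is used.

\begin{Theorem}\label{tm:real}
For every $n\geq12$ there is a nonempty open set of real $n\times n$ matrices with simple eigenvalues on which the row-wise algorithm, with this rule and in exact arithmetic, has the properties (b) and, for $k\geq1$, (c) of Theorem~\ref{tm:main}.
\end{Theorem}

\begin{proof}
Put $\Lambda=\diag(1,2,3,4)$, $U_0=\Lambda-A_*$ and $V_0=\diag(j-\iu)_{j=9}^{12}$. With $I=I_4$, let
$$T=\begin{bmatrix}I&I\\ \iu I&-\iu I\end{bmatrix},\qquad U=T\begin{bmatrix}U_0\\ \overline{U_0}\end{bmatrix},\qquad V=\begin{bmatrix}V_0&\overline{V_0}\end{bmatrix}T^{-1}.$$
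The matrices $U$ and $V$ are real. Pad them with zeros if $n>12$, and consider
$$A=\begin{bmatrix}A_0&\sqrt K\,U\\ \sqrt K\,V&K\diag(9,\ldots,n)\end{bmatrix},\qquad A_0=\begin{bmatrix}\Lambda&KI\\-KI&\Lambda\end{bmatrix}.$$

In the first cycle, take the pairs inside $A_0$ first. Up to a diagonal scaling independent of $K$, they apply the similarity $T$ and produce $(\Lambda+\iu KI)\oplus(\Lambda-\iu KI)$. The other steps are regular for large $K$ and have $x,y=O(K^{-1/2})$.

Put $J=\diag(\iu I,-\iu I,9,\ldots,n)$. By~\eqref{update}, the scaled matrix $A^{(N)}-KJ$ has a finite limit as $K\to\infty$. The first diagonal block of the limit is
$$\Lambda-U_0\diag\big((j-\iu)^{-1}\big)V_0=A_*,$$
and the second is its conjugate. Fix $K$ so large that Lemma~\ref{lm:sum} applies to $A^{(N)}$.

It remains to make the first cycle continuous on a real neighborhood. The only steps that are not regular are $(j,j+4)$, $1\leq j\leq4$. The step $(1,5)$ acts on a real submatrix for all nearby real starting matrices, so it is continuous on them.

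To remove the other three ties, put a small real $\epsilon$ in the positions $(5,k)$ and $\pm\epsilon$ in the positions $(k,5)$, for $k=6,7,8$. After the step $(1,5)$ we have $a_{1k}a_{k1}=\pm\epsilon^2/2$. The step $(1,k)$ then gives $a_{kk}$ an imaginary part of exact order $\epsilon^2$, with a sign that we can choose. All other earlier steps that involve $k-4$ or $k$ have pivot entries $O(\epsilon^2)$, and they change the diagonal by $O(\epsilon^4)$.

Choose the three imaginary parts to be negative. Then the steps $(k-4,k)$ are regular and order the eigenvalues as before. For small $\epsilon$, a real neighborhood of the perturbed matrix is therefore mapped by the first cycle, up to the fixed scaling, into $\mathcal W+KJ$.
\end{proof}

\subsection{Matrices of order three}

Periodic orbits already exist for $n=3$. Starting at the pair $(1,3)$, the matrix
$$\begin{bmatrix}-2&0&-6\\0&-3&4\\1&1&3\end{bmatrix}$$
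passes through the diagonals $(0,-3,1)$, $(0,-5,3)$ and $(-2,-3,3)$. After these three regular steps it is diagonally similar to itself. Such orbits, however, cannot attract.

\begin{Proposition}\label{prop:three}
Let $n=3$. Suppose that all steps are regular and that the diagonals form a periodic sequence whose terms are not permutations of the spectrum. Then, for the fixed spectrum, the return map of the diagonal has Jacobian determinant $\pm1$. In particular, the orbit is not attracting.
\end{Proposition}

\begin{proof}
Let $\chi$ be the characteristic polynomial and $t$ the trace. Let $a$ and $b$ be the diagonal entries produced by the last step, where the index of $a$ also belongs to the next pivot pair. Regularity gives $a\neq b$.

The product of the next two pivot entries is $-\chi(a)/(a-b)$. The eigenvalues $a',b'$ of the next pivot submatrix therefore depend only on $(a,b)$, and
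\begin{equation}\label{three}
(\lambda-b)(\lambda-a')(\lambda-b')=\chi(\lambda)+\chi(b)\frac{\lambda-a}{a-b}.
\end{equation}
Indeed, the two sides have the same two leading coefficients and agree at $a$ and $b$. If $\chi(a)\chi(b)=0$ at some step, then~\eqref{three} shows that the diagonal equals the spectrum at most two steps later and remains so. This case is excluded.

By~\eqref{three}, $a'+b'=t-b$, and $a'b'$ is a polynomial in $b$ plus $\chi(b)/(a-b)$. Evaluating~\eqref{three} at $a'$ and $b'$ gives $\chi(a')\chi(b')=\chi(a)\chi(b)^2/(a-b)^3$. Hence
$$\frac{(a'-b')\,da'\wedge db'}{\chi(a')\chi(b')}=\pm\frac{(a-b)\,da\wedge db}{\chi(a)\chi(b)}.$$
This form is finite and nonzero along the orbit, which proves the claim.
\end{proof}

\section{Conclusion}\label{sec:end}

In exact arithmetic, the row-wise and column-wise naive Jacobi algorithms are not generally convergent for complex matrices of order at least four. The same holds for real matrices of order at least twelve under the usual tie-breaking rule. The obstruction is an attracting periodic orbit on which every step is well defined, so it survives small perturbations of the input. A convergence guarantee for these strategies must therefore involve a hypothesis on the matrix, such as the spectral gap, or a change in the algorithm.

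The open sets constructed here are extremely small, and their matrices have two very close eigenvalues. Our results are thus consistent with the experiments in~\cite{BMP}, and they do not estimate the frequency of failure in floating-point arithmetic. We have not treated other pivot strategies or real matrices of order below twelve. For complex matrices of order three we have excluded attracting periodic orbits, but convergence for almost every matrix remains open.

\begin{thebibliography}{99}

\bibitem{BMP} E.~Begovi\'c Kova\v{c}, M.~Milolo\v{z}a Pandur, and A.~Perkovi\'c, \emph{Convergence and mixed-precision preconditioning for the ``naive'' Jacobi eigenvalue algorithm}, arXiv:2607.20749, 2026.

\bibitem{BP} E.~Begovi\'c Kova\v{c} and A.~Perkovi\'c, \emph{Convergence of the Eberlein diagonalization method under the generalized serial pivot strategies}, arXiv:2212.07774, 2022.

\bibitem{Eb} P.~J. Eberlein, \emph{A Jacobi-like method for the automatic computation of eigenvalues and eigenvectors of an arbitrary matrix}, J. Soc. Indust. Appl. Math., 10 (1962), pp.~74--88.

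\bibitem{FH} G.~E. Forsythe and P.~Henrici, \emph{The cyclic Jacobi method for computing the principal values of a complex matrix}, Trans. Amer. Math. Soc., 94 (1960), pp.~1--23.

\bibitem{GSS} T.~Grabbel, N.~Srkalovic, and D.~Schleicher, \emph{The Ehrlich--Aberth root finder is not generally convergent}, arXiv:2611.02143, 2026.

\bibitem{Han} E.~R. Hansen, \emph{On cyclic Jacobi methods}, J. Soc. Indust. Appl. Math., 11 (1963), pp.~448--459.

\bibitem{McM} C.~T. McMullen, \emph{Complex Dynamics and Renormalization}, Ann. of Math. Stud. 135, Princeton University Press, 1994.

\bibitem{Mil} J.~Milnor, \emph{Dynamics in One Complex Variable}, 3rd ed., Ann. of Math. Stud. 160, Princeton University Press, 2006.

\bibitem{New} S.~E. Newhouse, \emph{Diffeomorphisms with infinitely many sinks}, Topology, 13 (1974), pp.~9--18.

\bibitem{PV} J.~Palis and M.~Viana, \emph{High dimension diffeomorphisms displaying infinitely many periodic attractors}, Ann. of Math., 140 (1994), pp.~207--250.

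\bibitem{RSS} B.~Reinke, D.~Schleicher, and M.~Stoll, \emph{The Weierstrass--Durand--Kerner root finder is not generally convergent}, Math. Comp., 92 (2023), pp.~839--866.

\bibitem{Ves} K.~Veseli\'c, \emph{Naive Jacobi algorithms for general matrices}, IV International Workshop on Accurate Solution of Eigenvalue Problems, Split, 2002.

\bibitem{Zach} W.~Zacharias, \emph{\"Uber die Eigenwertberechnung mittels primitiver Jacobi-\"ahnlicher Verfahren}, PhD thesis, Fernuniversit\"at Hagen, 1989.

\end{thebibliography}

\end{document}
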